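\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\Wd}{\mathcal{W}^{\mathrm{dynamic}}}
\newcommand{\Wf}{\mathcal{W}^{\mathrm{forward}}}
\newcommand{\Wr}{\mathcal{W}^{\textnormal{real-time}}}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\overline{\theta}}

\title{Dynamic versus Static Market Mechanisms for Wind Energy: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the wind energy market of Tavafoghi and Teneketzis, in which one buyer trades with one seller who learns his cost in two steps. Their main theorem ranks the optimal dynamic mechanism strictly above the optimal forward and real-time mechanisms. We give a short proof that uses no envelope formula and no characterization of incentive compatibility. It improves an arbitrary mechanism by making the contract of one technology efficient and charging an entry fee. The strict inequalities follow, with explicit gaps, provided that the efficient quantity is not constant and, for the real-time comparison, that the designer weights the seller less than the buyer. These two conditions are absent from the original statement. We show that the theorem is false if either is dropped.
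\end{abstract}

\section{Introduction}

A wind producer knows his equipment a day before delivery, but he learns the wind only at the last moment. A forward market fixes his output before the wind is known, so it cannot adapt the output to his cost. A real-time market can adapt the output, but it must secure his participation after he has learned everything. A dynamic mechanism secures participation early and sets the output late.

Tavafoghi and Teneketzis \cite{TT} formalize these three designs. Their main result, \cite[Theorem 3]{TT}, states that the optimal values of the designer's objective satisfy
\begin{equation}\label{claim}
\Wd>\Wf,\qquad \Wd>\Wr .
\end{equation}
Their argument first reduces the constraints of each design problem, through two theorems and six lemmas. These involve revenue equivalence, the seller's behavior after a false report, relaxed programs, and a graph of binding constraints. It then observes that the dynamic constraints are the least restrictive. By itself, that observation gives only weak inequalities, and those are immediate from the definitions. The substance of \eqref{claim} is strictness.

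In this paper, we prove strictness directly. The designer can always recover the entire efficiency loss of some technology, and she can always collect the smallest expected revenue as a fee. A forward mechanism leaves every technology with an efficiency loss. A real-time mechanism leaves either every technology with an efficiency loss or every technology with a positive revenue.

\textbf{Related work:} The model is one of sequential screening \cite{CL,ES}. The role of early participation in such models is studied in \cite{KS,BCW}. In particular, the authors of \cite{KS} trace the benefit of sequential screening in the canonical model to its weaker participation constraint. Our entry fee exploits this familiar effect.

The tools we use are classical. Paying a firm the buyer's full utility, so that it chooses the efficient output, is the scheme of Loeb and Magat \cite{LM}. Collecting surplus by a fixed fee is the two-part tariff of Oi \cite{Oi}. Improving a menu by an undistorted option aimed at one type is the ``efficiency at the top'' argument of nonlinear pricing; see Willig \cite{Wi} and Guesnerie and Seade \cite{GS}. Our only lemma is a version of that argument, and we prove it in full. We know of no earlier derivation of \eqref{claim} in this model other than the one in \cite{TT}.

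\textbf{Contribution:} We prove \eqref{claim} from one lemma and one quantity threshold (Theorem \ref{thm-main}). We need no regularity condition on virtual costs, and we do not assume that optimal mechanisms exist. Some qualification of \eqref{claim} is unavoidable, since it fails in boundary cases that \cite{TT} does not exclude. We require that the efficient quantity is not constant and, for the second inequality, that the weight $\alpha$ on the seller's revenue is less than one. Theorem \ref{thm-sharp} determines exactly when the second inequality holds. It does the same for the first when marginal cost is strictly increasing in the seller's type.

\textbf{Organization:} Sections \ref{sec-model}--\ref{sec-mech} recall the model and the three design problems. Section \ref{sec-comp} states the main theorem. Section \ref{sec-rem} examines its conditions, and Section \ref{sec-ex} gives an example. Section \ref{sec-con} concludes. The proofs are in Appendices A and B.

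\section{Model}\label{sec-model}

A buyer (she) values a quantity $x\ge0$ of energy at $\V(x)$. A seller (he) produces it at cost $C(x;\theta)$, where $\theta\in[\tl,\tu]$ is his type and $\tl<\tu$. Both functions are continuous in $x$ and differentiable for $x>0$, with derivatives $v(x)$ and $c(x;\theta)$.

At $T=1$ the seller privately knows his technology $\tau\in\{\tau_1,\dots,\tau_M\}$, where $\tau_i$ has probability $p_i>0$. At $T=2$ he privately learns the wind speed $\omega$, which is independent of $\tau$. His type is then $\theta=\Theta(\tau,\omega)$. We write $\E_i$ for expectation conditional on $\tau=\tau_i$.

The following assumptions hold throughout. They are implied by those of \cite{TT}.

\begin{assump}\label{as1}
The utility $\V$ is strictly concave and $C$ is convex in $x$. Both $C$ and $c$ are continuous and nondecreasing in $\theta$. The type $\Theta(\tau_i,\omega)$ is nonincreasing in $i$.
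\end{assump}

\begin{assump}\label{as2}
Given any technology, $\theta$ has a strictly positive density on $[\tl,\tu]$.
\end{assump}

\section{Mechanism Design and Strategic Behavior}\label{sec-design}

Let $s(x,\theta):=\V(x)-C(x;\theta)$ be the surplus. As in \cite[eq.~(4)]{TT}, we assume that $s(\cdot,\theta)$ has a maximizer $q^*(\theta)$, the \emph{efficient quantity}; we allow it to be zero. By strict concavity it is unique, and for $x>0$,
\begin{equation}\label{sign}
v(x)-c(x;\theta)\ \text{ has the sign of }\ q^*(\theta)-x.
\end{equation}
Put $s^*(\theta):=s(q^*(\theta),\theta)$. By Assumption \ref{as1} and \eqref{sign}, both $q^*$ and $s^*$ are nonincreasing, hence bounded and measurable. The \emph{efficiency loss}
\[
\ell(x,\theta):=s^*(\theta)-s(x,\theta)
\]
vanishes at $x=q^*(\theta)$ and increases strictly as $x$ moves away from $q^*(\theta)$ in either direction.

A direct mechanism assigns a quantity $q(\hat\tau,\hat\omega)$ and a payment $t(\hat\tau,\hat\omega)$ to each pair of reports. We take these functions to be measurable, with finite expected utility, cost and payment. A seller of type $\theta$ who reports $(\hat\tau,\hat\omega)$ earns
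\[
u(\hat\tau,\hat\omega;\theta):=t(\hat\tau,\hat\omega)-C(q(\hat\tau,\hat\omega);\theta).
\]
His truthful revenue is $\R_{\tau,\omega}:=u(\tau,\omega;\Theta(\tau,\omega))$. For technology $\tau_i$, define
\begin{gather*}
\R_i:=\E_i\{\R_{\tau,\omega}\},\qquad \So_i^*:=\E_i\{s^*(\theta)\},\\
\Lo_i:=\E_i\{\ell(q(\tau,\omega),\theta)\}.
\end{gather*}
The designer maximizes the buyer's expected utility $\E\{\V(q)-t\}$ plus $\alpha$ times the seller's expected revenue, where $\alpha\in[0,1]$. This objective equals
\begin{equation}\label{obj}
\W=\sum_{i=1}^M p_i\big[\So_i^*-\Lo_i-(1-\alpha)\R_i\big].
\end{equation}

\section{Market Mechanisms}\label{sec-mech}

The three problems of \cite{TT} share the objective \eqref{obj}. They differ in their incentive compatibility (IC) and individual rationality (IR) constraints. We denote by $\Wf$, $\Wr$ and $\Wd$ the suprema of $\W$ over the three classes below.

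\subsection{Forward Mechanism}
The quantity and the payment depend only on the reported technology, and for all $i,j$,
\begin{align*}
IC&:\ \R_i\ge t(\tau_j)-\E_i\{C(q(\tau_j);\theta)\},\\
IR&:\ \R_i\ge0.
\end{align*}

\subsection{Real-Time Mechanism}
The seller joins and makes both reports at $T=2$. For all $\tau,\omega,\hat\tau,\hat\omega$,
\begin{align*}
IC&:\ \R_{\tau,\omega}\ge u(\hat\tau,\hat\omega;\Theta(\tau,\omega)),\\
IR&:\ \R_{\tau,\omega}\ge0.
\end{align*}

\subsection{Dynamic Mechanism}
The seller joins and reports his technology at $T=1$, and he reports the wind at $T=2$. For all $i,j,\tau,\omega,\hat\omega$ and all measurable reporting rules $\sigma$,
\begin{align*}
IC_1&:\ \R_i\ge \E_i\{u(\tau_j,\sigma(\omega);\theta)\},\\
IC_2&:\ \R_{\tau,\omega}\ge u(\tau,\hat\omega;\Theta(\tau,\omega)),\\
IR&:\ \R_i\ge0.
\end{align*}

Each class contains the mechanism $q=0$, $t=C(0;\tu)$, and $\W\le\sum_ip_i\So^*_i$ on each class. So the three suprema are finite.

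\section{Comparison of Market Mechanisms}\label{sec-comp}

We first note that forward and real-time mechanisms are dynamic mechanisms. For a forward mechanism, $IC_2$ is trivial and the other constraints coincide. For a real-time mechanism, $IC_2$ is the case $\hat\tau=\tau$ of its IC constraint, and $IC_1$ and IR follow by taking expectations. This gives the weak form of \eqref{claim}. The strict form is as follows.

\begin{theorem}\label{thm-main}
Suppose that the efficient quantity $q^*$ is not constant. Then there are constants $\delta,\rho>0$, given by \eqref{delta} and \eqref{rho} and independent of $\alpha$, such that
\begin{align*}
\Wd&\ge\Wf+\delta,\\
\Wd&\ge\Wr+\min\{\delta,(1-\alpha)\rho\}.
\end{align*}
In particular, $\Wd>\Wf$ for every $\alpha\in[0,1]$, and $\Wd>\Wr$ for every $\alpha\in[0,1)$.
\end{theorem}

The hypothesis says that the wind matters for how much should be produced. It holds automatically if marginal cost is strictly increasing in $\theta$ and some type has a positive efficient quantity. Indeed, by \eqref{sign}, a constant $q^*\equiv q_0>0$ would force $c(q_0;\theta)=v(q_0)$ for every $\theta$.

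The proof compares all quantities with a threshold $a$ that is too low for some types and too high for others. A forward quantity lies on one side of $a$, so it is wrong for one of these groups. A real-time mechanism either keeps a set of types below $a$ when they should produce more, or buys at least $a$ from one of them. In the second case, cheaper types can copy that sale at a profit.

\section{Additional Remarks}\label{sec-rem}

The next result shows that neither condition in Theorem \ref{thm-main} can be removed. It plays no part in the proof of that theorem.

\begin{theorem}\label{thm-sharp}
(i) $\Wd>\Wr$ if and only if $\alpha<1$ and $s^*$ is not constant.

(ii) Suppose that $\alpha=1$, or that $c(x;\theta)$ is strictly increasing in $\theta$ for every $x>0$. Then $\Wd>\Wf$ if and only if $q^*$ is not constant.
\end{theorem}

Thus the real-time inequality of \cite[Theorem 3]{TT} is always false at $\alpha=1$, a value that \cite{TT} allows.

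The only case that we do not classify is the forward comparison with $\alpha<1$ and $q^*\equiv q_0>0$. There the marginal cost at $q_0$ does not depend on the type, and strictness can fail. For instance, if $C$ does not depend on $\theta$, buying $q_0$ at cost is optimal in all three classes.

\section{Example}\label{sec-ex}

Take the example of \cite{TT}: $\V(x)=x-x^2/2$, $C(x;\theta)=\theta x$, and $\Theta(\tau_i,\omega)=(1-\omega)^i$ for $i=1,2$. The technologies are equally likely and $\omega$ is uniform on $[0,1]$. Then $q^*(\theta)=1-\theta$, $\So_1^*=1/6$ and $\So_2^*=4/15$.

Let $\alpha=1/2$. The forward mechanism with quantities $(5/12,\,2/3)$ and payments $(5/24,\,7/24)$ has $\R_1=0$ and $\R_2=5/72$. Its value is $89/576\approx0.1545$, the forward optimum reported in \cite{TT}. Now let a seller who reports $\tau_2$ choose any quantity $x$ at $T=2$ for the payment $\V(x)-71/360$. Technology $\tau_2$ still earns $4/15-71/360=5/72$. Technology $\tau_1$ would earn $1/6-71/360<0$, so he keeps his forward contract. The loss $\Lo_2=2/45$ disappears, and the objective rises by $1/45$.

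If instead $\alpha=1$, the real-time mechanism $q=1-\theta$, $t=\V(q)$ attains the maximal surplus $13/60$, and no dynamic mechanism does better.

\section{Conclusion}\label{sec-con}

For one seller whose efficient quantity varies with the wind, we showed that the optimal dynamic mechanism strictly outperforms forward mechanisms, and also real-time mechanisms when $\alpha<1$. The comparison does not require solving any of the three design problems. One efficient contract and one entry fee suffice.

\appendices

\section{Proofs of the Main Results}

We use one lemma, which is proved in Appendix B.

\begin{lemma}\label{lem}
Every dynamic mechanism, and hence every forward or real-time mechanism, satisfies
\[
\Wd\ \ge\ \W+\min_i p_i\Lo_i+(1-\alpha)\min_i\R_i .
\]
\end{lemma}

Both added terms are nonnegative, so it is enough to bound one of them from below.

\begin{proof}[\textbf{Proof of Theorem \ref{thm-main}}]
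Fix $a$ with $q^*(\tu)<a<q^*(\tl)$. By \eqref{sign} and the continuity of $c(a;\cdot)$, there is a type $b$ with
\[
c(a;\tl)<c(a;b)<v(a)<c(a;\tu).
\]
For the same reasons, each of the sets
\[
A:=\{\theta\ge b:\ q^*(\theta)>a\},\qquad B:=\{\theta:\ q^*(\theta)<a\}
\]
contains an interval of positive length. Moreover $C(a;b)>C(a;\tl)$, because $C(\cdot\,;b)-C(\cdot\,;\tl)$ is nonnegative and has a positive derivative at $a>0$. By Assumption \ref{as2} and the continuity of $C(a;\cdot)$, the constants
\begin{align}
\delta&:=\min_i\ \min_{D\in\{A,B\}}\ p_i\,\E_i\{\ell(a,\theta)\mathbf 1_{\theta\in D}\},\label{delta}\\
\rho&:=\min_i\ \E_i\{[C(a;b)-C(a;\theta)]^+\}\label{rho}
\end{align}
are therefore positive. Here $[y]^+:=\max\{y,0\}$.

\emph{Forward mechanisms.} If $q(\tau_i)\le a$, then $\ell(q(\tau_i),\theta)\ge\ell(a,\theta)$ for all $\theta\in A$. If $q(\tau_i)\ge a$, the same holds for all $\theta\in B$. Hence $p_i\Lo_i\ge\delta$ for every $i$, and Lemma \ref{lem} gives $\Wd\ge\W+\delta$.

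\emph{Real-time mechanisms.} Suppose first that $q(\tau,\omega)<a$ whenever $\Theta(\tau,\omega)\in A$. Then again $p_i\Lo_i\ge\delta$ for every $i$, and $\Wd\ge\W+\delta$.

Otherwise, some report $(\hat\tau,\hat\omega)$ with $\Theta(\hat\tau,\hat\omega)\ge b$ receives a quantity $x\ge a$. By IR, its payment is at least $C(x;b)$. Any seller of type $\theta=\Theta(\tau,\omega)\le b$ can make this report, so
\[
\R_{\tau,\omega}\ge C(x;b)-C(x;\theta)\ge C(a;b)-C(a;\theta),
\]
where the last step uses $c(\cdot\,;b)\ge c(\cdot\,;\theta)$. All other types earn at least zero. Hence $\R_i\ge\rho$ for every $i$, and Lemma \ref{lem} gives $\Wd\ge\W+(1-\alpha)\rho$.

Taking the supremum of $\W$ over each class completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-sharp}}]
\textbf{(i)} Consider the mechanism $q=q^*(\Theta(\tau,\omega))$, $t=\V(q)-s^*(\tu)$. Under it, a seller of type $\theta$ who is assigned $x$ earns $s(x,\theta)-s^*(\tu)$. Truthful reporting maximizes this and yields $s^*(\theta)-s^*(\tu)\ge0$. So it is a real-time mechanism, and every $\Lo_i$ is zero. If $\alpha=1$ or $s^*$ is constant, it attains the upper bound $\sum_ip_i\So_i^*$, and $\Wr=\Wd$.

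Conversely, let $\alpha<1$ and let $s^*$ be nonconstant. By Theorem \ref{thm-main} we may assume $q^*\equiv q_0$. Then $C(q_0;\cdot)$ is not constant, so there is $b<\tu$ with $C(q_0;b)>C(q_0;\tl)$. Put $A:=[b,\tu]$. If $q_0>0$, choose $a\in(0,q_0)$ close enough to $q_0$ that $C(a;b)>C(a;\tl)$. The real-time step of the previous proof then applies unchanged, with $B$ omitted from \eqref{delta}. If $q_0=0$, take $a=0$. Then $\rho>0$, and only the second case of that step can occur.

\textbf{(ii)} Sufficiency is Theorem \ref{thm-main}. For necessity, let $q^*\equiv q_0$. The constant mechanism $q=q_0$, $t=\E_1\{C(q_0;\theta)\}$ has no efficiency loss, and its revenues are
\[
r_i:=\E_1\{C(q_0;\theta)\}-\E_i\{C(q_0;\theta)\}.
\]
They are nonnegative because $\Theta(\tau_i,\omega)\le\Theta(\tau_1,\omega)$, so it is a forward mechanism. If $\alpha=1$, it attains the upper bound $\sum_ip_i\So_i^*$.

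If $c$ is strictly increasing in $\theta$, then $q_0=0$ by \eqref{sign}. In any dynamic mechanism, technology $\tau_i$ may report $\tau_1$ and then the true wind. Write $x=q(\tau_1,\omega)$ and $\theta_j=\Theta(\tau_j,\omega)$. Since $\R_1\ge0$ and $c(\cdot\,;\theta_1)\ge c(\cdot\,;\theta_i)$, constraint $IC_1$ gives
\begin{align*}
\R_i&\ge\R_1+\E_\omega\{C(x;\theta_1)-C(x;\theta_i)\}\\
&\ge\E_\omega\{C(0;\theta_1)-C(0;\theta_i)\}=r_i .
\end{align*}
By \eqref{obj}, no dynamic mechanism does better than the constant one.
\end{proof}

\section{Proof of the Lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem}}]
Let $K:=\max_i(\So_i^*-\R_i)$, and let $k$ attain the maximum. Change only the contract that follows the report $\tau_k$, to
\[
\tilde q(\tau_k,\omega):=q^*(\Theta(\tau_k,\omega)),\quad
\tilde t(\tau_k,\omega):=\V(\tilde q(\tau_k,\omega))-K .
\]
Under this contract, a seller of type $\theta$ who is assigned $x$ earns
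\[
s(x,\theta)-K\le s^*(\theta)-K,
\]
with equality if his technology is $\tau_k$ and he reports the wind truthfully. So $IC_2$ holds, and technology $\tau_k$ expects $\So_k^*-K=\R_k$, as before. Any technology $\tau_i$ that reports $\tau_k$ expects at most $\So_i^*-K\le\R_i$, whatever he reports afterwards. All other deviations and all the $\R_i$ are unchanged. Thus the new mechanism is a dynamic mechanism. It has no efficiency loss for $\tau_k$, so by \eqref{obj} its objective is $\W+p_k\Lo_k$.

Now subtract the fee $\min_i\R_i$ from every payment. This preserves $IC_1$, $IC_2$ and IR, and it adds $(1-\alpha)\min_i\R_i$ to the objective.
\end{proof}

\end{document}
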